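# Greedy Learning of Quantum Graphical Models of Any Order in a Weak Random Field

Claude

*Autonomous unpublished manuscript*

***Abstract*—Learning a graphical model on $p$ nodes with interactions of order $r$ is believed to need time $p^{\Omega(r)}$, because the problem contains sparse parity with noise. We show that a weak, unknown random field on the nodes circumvents this obstacle for quantum Gibbs states. We consider qubit Hamiltonians with bounded degree, bounded local strength and edges of at least a fixed strength, at any fixed temperature. No commutativity, geometry or correlation decay is assumed. From $O(\log p)$ copies under one field, measured one qubit at a time, a greedy algorithm with pruning runs in time $O(p^2\log p)$ and recovers each neighborhood with probability $1-\delta$, for any fixed $\delta$. With $O(\log p)$ independent fields it recovers the whole graph in time $O(p^2\log^2p)$. A second algorithm recovers the whole graph in time $O(p^5)$ from a number of fields that does not grow with $p$. The order of the interactions affects the constants, which are large, but not the exponents.**

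## I. Introduction

Ray, Sanghavi and Shakkottai [1] learn a discrete graphical model in essentially quadratic time, whatever the order of its interactions. Their algorithms select a small super-neighborhood for each node, grow a set greedily, and prune it. The analysis assumes correlation decay and *non-degeneracy*: every missing neighbor must lower the conditional entropy by a fixed amount.

Some assumption of the second kind appears unavoidable. In a model consisting of one parity term on $r$ nodes, any $r-1$ variables are independent, and all known methods for locating the term take time $p^{\Omega(r)}$ [2]. The same obstacle arises for quantum Gibbs states, which include the classical models.

We prove that a least-squares form of non-degeneracy is produced by an arbitrarily weak random field of fixed strength. This holds for noncommuting interactions, where the measured data have no exact Markov property. The learner neither chooses nor observes the field.

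### A. Main Contributions

All results assume bounded degree, bounded local strength, a lower bound on edge strength, and a random field of fixed strength.

- **Non-degeneracy is generic.** For any fixed set of nodes, a missing neighbor improves linear prediction by more than $\epsilon$, except with probability polynomially small in $\epsilon$. The bound depends neither on the set nor on $p$ (Theorem 1).
- **Greedy selection with pruning succeeds.** With one field, $O(\log p)$ copies and time $O(p^2\log p)$, it recovers each neighborhood, and its coefficients to a fixed accuracy, with probability $1-\delta$ (Theorem 2).
- **Repetition gives the whole graph.** This takes $O(\log p)$ independent fields in nearly quadratic time (Corollary 1), or $O(1)$ independent fields in time $O(p^5)$ (Theorem 3).
- **The exceptional nodes in Theorem 2 are needed.** Recovering the whole graph from one field and $p^{o(1)}$ measured copies is at least as hard as sparse noisy parity (Proposition 1).

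### B. Related Work

For classical models, exhaustive search takes time $p^{O(\Delta)}$ on graphs of degree $\Delta$ [3]. Bresler [4] learned Ising models greedily in time $\tilde O(p^2)$ without correlation decay. The extensions to order $r$ take time about $p^r$ [5], [6]. Gaitonde, Moitra and Mossel [7] reach $\tilde O(p^2)$ for every order by observing Glauber trajectories instead of equilibrium samples.

The idea that random biases expose parities comes from smoothed learning under product measures [8]. Chandrasekaran and Klivans [9] use random external fields to learn juntas under a Markov random field, whose graph they first learn by existing methods. Our perturbation is the quantum version of theirs. Inverse covariance matrices of discrete models were studied in [10].

Quantum Hamiltonians with *known* terms can be learned from Gibbs states [11]–[14], and Chen, Anshu and Nguyen [14] ask whether the graph can be learned too. Lewis, Tang and Wright [15] do this at high temperature. Bergamaschi [16] does it for lattice Hamiltonians at any inverse temperature $\beta$, with a factor $p^{\mathrm{poly}(\beta)}$ in the running time. These are worst-case results, so the parity obstacle applies to them.

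Several of our tools are borrowed. The factorization in the proof of Lemma 1 is a variant of quantum belief propagation [17], with Gaussian time filters as in [14], [18]. The pruning step uses the variational description of modular resolvents familiar from [19]. That local marginals determine local terms was first proved at all temperatures in [14]. Lemma 4 is the usual convergence argument for greedy approximation [20].

Section II sets up the model and Section III gives the algorithms. Section IV treats non-degeneracy, Section V states the learning guarantees, and Section VI compares them with other methods. Longer proofs are in the Appendix.

## II. Brief Review: Quantum Graphical Models

Each node $v\in V=\{1,\dots,p\}$ carries a qubit with Pauli matrices $\sigma_v^1,\sigma_v^2,\sigma_v^3$. A Hamiltonian is a real combination $H=\sum_P\theta_PP$ of non-identity Pauli strings. Its graph $G$ joins two nodes when some $P$ with $\theta_P\ne0$ acts on both. We write $\mathcal N_i$ for the neighborhood of $i$. The inverse temperature is absorbed into $H$. We assume the following throughout.

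**(B1)** $G$ has maximum degree at most $\Delta$, and $\sum_{P\text{ acting on }v}|\theta_P|\le\lambda$ for every $v$. Terms may have any order up to $\Delta+1$.

**(B2)** For every edge, some $P$ with $|\theta_P|\ge\alpha>0$ acts on both of its ends.

**(B3)** The field $h\in\mathbb R^{3p}$ has independent coordinates, uniform on $[-\tau,\tau]$, where $0<\tau\le1$. The learner receives copies of

$$\rho_h=\frac{e^{-H_h}}{\operatorname{Tr}e^{-H_h}},\qquad H_h=H+\sum_{v,a}h_{v,a}\sigma_v^a .$$

The field does not change $G$, and $H_h$ satisfies (B1) with $w=\lambda+3$ in place of $\lambda$. The parameters $\Delta,\lambda,\alpha,\tau$ are known. Constants $C,c,\kappa>0$ and those in $O(\cdot)$ may depend on them and on stated accuracy parameters, but never on $p$ or $H$. We write $\rho(X)=\operatorname{Tr}\rho X$ and $\|X\|_\rho^2=\rho(X^\dagger X)$. Arithmetic operations have unit cost.

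**Measurements:** On each copy, every qubit $v$ is measured along an independent uniform axis $a$, with outcome $o=\pm1$. We record $Y_v=3\,o\,e_a\in\mathbb R^3$, as in [21]. A product of coordinates of $Y$ at distinct nodes is an unbiased estimate of the corresponding Pauli expectation. By Hoeffding's inequality, $O(\log p)$ copies therefore determine all marginals of any fixed size to any fixed accuracy, with high probability.

Since $\mathbb E\,Y_vY_v^T=3I$, the operator $A=c_0+\sum c_{v,a}\sigma_v^a$ with real coefficients satisfies

$$\mathbb E(c_0+c\cdot Y)^2=\rho(A^2)+2|c|^2. \tag{1}$$

Thus the covariance matrix $\Gamma$ of $Y$ satisfies $\Gamma\succeq2I$. Let $\Theta^S$ be the inverse of its restriction to a node set $S$, with $3\times3$ blocks $\Theta^S_{ij}$. Then $\|\Theta^S\|\le1/2$.

**Prediction error:** In place of conditional entropy we use, for $i\notin S$,

$$R_i(S)=\min_{B}\ \mathbb E\Big|Y_i-B_0-\sum_{u\in S}B_uY_u\Big|^2=\operatorname{Tr}\big[(\Theta^{S\cup i}_{ii})^{-1}\big]\in[0,9].$$

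Let $j\notin S\cup i$ and $\Theta=\Theta^{S\cup\{i,j\}}$. The best predictor from $S\cup j$ has coefficient $B_j=-\Theta_{ii}^{-1}\Theta_{ij}$. Pythagoras' theorem and (1) give

$$R_i(S)-R_i(S\cup j)\ge2\|B_j\|_F^2\ge8\|\Theta_{ij}\|_F^2. \tag{2}$$

Hats denote quantities computed from empirical moments.

## III. Greedy Algorithms

**Main idea:** The first step gives each node a short list $S_i$ that is likely to contain its neighbors. It uses only pairwise statistics. Following the lists for $\ell$ steps gives a super-neighborhood $U_i$ that is likely to contain the ball of radius $\ell$ about $i$ in $G$. The second step reads off the terms acting on $i$ from marginals inside $U_i$.

### A. Greedy Least Squares

**Algorithm 1** $GreedyLS(T,\ell)$

1. Compute $\widehat\Gamma$.
2. For each $i$, start with $S_i=\emptyset$. Repeat $\min(T,p-1)$ times: add the node $u\notin S_i\cup i$ that minimizes $\widehat R_i(S_i\cup u)$.
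3. Let $U_i$ be the set of nodes reachable from $i$ in at most $\ell$ steps along arcs $u\to v$ with $v\in S_u$.
4. Run $Prune(i,U_i)$ for each $i$.

### B. Inverse Covariance Thresholding

With polynomially many copies one can regress on all nodes at once.

**Algorithm 2** $InvCov(\epsilon,\ell)$ is Algorithm 1 with step 2 replaced by
$$S_i=\{j\ne i:\|\widehat\Theta^V_{ij}\|_F\ge\epsilon/2\}.$$

### C. Pruning

**Idea:** A non-neighbor can remain informative after all neighbors have been measured, so the deletion rule of [1] does not apply. We instead reconstruct the commutators $[H_h,\sigma_i^a]$, which act only on $\mathcal N_i\cup i$. With $\rho=\rho_h$, define

$$J_{a,s}(X)=\|X-\sigma_i^a\|_\rho^2+e^s\|X^\dagger\|_\rho^2 .$$

If $X$ acts on a set $A$, this depends only on the marginal $\rho_A$. The algorithm uses estimated marginals, a constant cutoff $b$, and $k=(\Delta+1)^\ell$.

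**Algorithm 3** $Prune(i,U)$

1. For each $A\subseteq U$ with $i\in A$ and $|A|\le k$, let $X^A_{a,s}$ minimize $J_{a,s}$ over operators on $A$. Choose the $A$ with the least score $\sum_a\int_{-b}^bJ_{a,s}(X^A_{a,s})\,ds$.
2. Set $W_a=\int_{-b}^b(X^A_{a,s}-\tfrac12\sigma_i^a)\,ds$.
3. Minimize $\sum_a\|Z_a-W_a\|_\rho^2$ over sets $N\subseteq U$ with $i\in N$ and $|N|\le\Delta+1$, and over operators $Z_1,Z_2,Z_3$ on $N$.
4. Output the real parts of the Pauli coefficients of $\frac18\sum_a[Z_a,\sigma_i^a]$. Declare $j$ a neighbor if it occurs in a string whose coefficient has modulus at least $\alpha/2$.

## IV. Sufficient Conditions for Graph Recovery

### A. Non-degeneracy

The following theorem takes the place of assumption (A1) of [1]. For an edge $(i,j)$, put $D=(\mathcal N_i\cup\mathcal N_j)\setminus\{i,j\}$.

**Theorem 1** *Assume (B1)–(B3). Fix an edge $(i,j)$, a set $S\subseteq V\setminus\{i,j\}$, and the field outside $D$. For every $\epsilon>0$, over the choice of $h_D$,*

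$$\mathbb P\big(\|\Theta^{S\cup\{i,j\}}_{ij}\|_F\le\epsilon\big)\le C\epsilon^\kappa,\qquad \mathbb P\big(R_i(S)-R_i(S\cup j)\le\epsilon\big)\le C\epsilon^{\kappa/2}.$$

*The constants depend only on $\Delta,\lambda,\alpha,\tau$.*

A strong field on $D$ freezes those qubits and isolates the pair $i,j$, which makes their interaction visible. Analytic continuation carries this back to weak fields. The main difficulty is to obtain a domain of analyticity independent of $p$, since $\Gamma$ may have eigenvalues of order $p$.

In the next two lemmas, the field outside $D$ is fixed with coordinates in $[-\tau,\tau]$.

**Lemma 1** *For each $\Lambda\ge1$ there is $\nu=\nu(\Delta,\lambda,\Lambda)>0$ with the following property. For every node set $S$, each entry of $\Theta^S$ extends holomorphically in $h_D$ to the complex $\nu$-neighborhood of $[-\Lambda,\Lambda]^{3|D|}$, with modulus at most $2$.*

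**Lemma 2** *There are constants $\Lambda\ge1$ and $c>0$, and a point $h_D^*\in[-\Lambda,\Lambda]^{3|D|}$, at which $\|\Theta^S_{ij}\|_F\ge c$ for every $S\supseteq\{i,j\}$.*

### B. Super-Neighborhood Selection

Pruning needs only a ball of constant radius, even when correlations have long range.

**Lemma 3** *For every $\eta>0$ there are constants $b,\ell,\xi>0$ with the following property. Suppose $U$ contains the ball of radius $\ell$ about $i$ in $G$, and all marginals on at most $k+\Delta+1$ qubits are known to accuracy $\xi$. Then $Prune(i,U)$ estimates, within $\eta$, the coefficient in $H_h$ of every string acting on $i$. If $\eta<\alpha/2$, it outputs exactly $\mathcal N_i$.*

## V. Main Result

We first show that greedy selection competes with every small set.

**Lemma 4** *Let $s\ge1$, $\gamma>0$ and $t=\lceil1000s/\gamma^2\rceil$. Suppose $|\widehat R_i-R_i|\le\gamma^2/(216s)$ on sets of size at most $t$. After $t$ steps, the greedy set $S$ satisfies $R_i(S)\le\min_{|U|\le s}R_i(U)+\gamma$.*

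*Proof:* Let $e$ be the residual of the best predictor from the current set $S$. Let $B_u$ be the coefficients of the best predictor from $U$. By (1), $\sum_u\|B_u\|_F^2\le9/2$. Convexity and the orthogonality of $e$ to affine functions of $Y_S$ give

$$R_i(S)-R_i(U)\le2\sum_{u\in U}\langle B_u,\mathbb E\,eY_u^T\rangle\le\sqrt{18s}\,\max_{u\in U}\|\mathbb E\,eY_u^T\|_F .$$

Adding $u$ lowers $R_i$ by at least $\|\mathbb E\,eY_u^T\|_F^2/3$. While the gap exceeds $\gamma$, some node therefore gains $\gamma^2/(54s)$, and the chosen node gains at least $\gamma^2/(108s)$. This can happen at most $972s/\gamma^2$ times. ■

Theorem 1 concerns a fixed set, whereas the greedy set depends on the field. A union bound over all possible greedy sets would cost a power of $p$. The next lemma avoids this by comparing the greedy set with a bounded number of sets that do not depend on $h_D$.

**Lemma 5** *For every $\delta'>0$ there are constants $T,\xi'>0$ with the following property. For each ordered edge $(i,j)$, outside an event of probability at most $\delta'$ that depends only on $h$, Algorithm 1 puts $j$ in $S_i$ whenever $|\widehat R_i-R_i|\le\xi'$ on sets of size at most $T$.*

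Say that node $i$ is *$\eta$-recovered* if the output neighborhood is $\mathcal N_i$ and the coefficients in $H_h$ of all strings acting on $i$ are estimated within $\eta$.

**Theorem 2** *Assume (B1)–(B3) and fix $\delta,\eta\in(0,1)$. With suitable constant parameters, Algorithm 1 uses $O(\log p)$ copies of $\rho_h$ for a single unknown $h$ and runs in time $O(p^2\log p)$. Each node is $\eta$-recovered with probability at least $1-\delta$ over the field and the measurements.*

**Corollary 1** *Assume (B1)–(B3). From $O(\log p)$ independent fields, with $O(\log p)$ copies for each, $G$ can be recovered exactly with probability at least $1-1/p$, in time $O(p^2\log^2p)$.*

*Proof:* Apply Theorem 2 with $\delta=1/4$ to each of $K=\lceil16\ln p\rceil$ fields, and keep the most frequent neighborhood of each node. By Hoeffding's inequality, a given node is wrong with probability at most $e^{-K/8}\le p^{-2}$. ■

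**Theorem 3** *Assume (B1)–(B3) and fix $\eta\in(0,1)$. There are constants $c>0$ and $K$, independent of $p$, for which the following hold.*

1. ***One field:*** *With suitable parameters, Algorithm 2 uses $O(p^3)$ copies and time $O(p^5)$. Each node is $\eta$-recovered with probability $1-O(p^{-c})$.*
2. ***Boundedly many fields:*** *From $K$ independent fields, $G$ can be recovered exactly with probability $1-O(1/p)$, within the same bounds on copies and time.*

**Remark:** A binary Markov random field is the case of diagonal $H$. The point $h_D^*$ in Lemma 2 can then be taken along the third axis. Hence the same proofs apply when only the classical fields $h_{v,3}$ are random and the other components vanish. Ordinary samples suffice to simulate $Y$ in this case.

## VI. Performance Comparison

### A. Comparison with other algorithms

| Method | Model and data | Additional condition | Output | Time |
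|---|---|---|---|---|
| [1] | Classical samples | Non-degeneracy, correlation decay | Graph | $\tilde O(p^2)$ |
| [5], [6] | Classical samples | Order $r$ | Graph | $\tilde O(p^r)$ |
| [7] | Glauber trajectory | None | Graph | $\tilde O(p^2)$ |
| [14] | Quantum Gibbs states | Terms known | Coefficients | $\tilde O(p)$ |
| [16] | Quantum Gibbs states | Lattice | Graph | $p^{\mathrm{poly}(\beta)}$ |
| Theorem 2 | Quantum Gibbs states | One random field | Each neighborhood with probability $1-\delta$ | $\tilde O(p^2)$ |
| Corollary 1 | Quantum Gibbs states | $O(\log p)$ random fields | Graph | $\tilde O(p^2)$ |
| Theorem 3 | Quantum Gibbs states | $O(1)$ random fields | Graph | $O(p^5)$ |

TABLE I: Dependence on $p$, with degree, interaction strengths and accuracy fixed.

Our constants grow very quickly with the parameters, so the comparison concerns exponents and not practical speed.

### B. Can one field give the whole graph?

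With few copies, some parity terms receive a field too small to be noticed.

**Proposition 1** *Fix $r\ge3$, $\theta>0$ and $\tau$. Suppose an algorithm runs in time $t(p)$ on the measurements of $n=p^{o(1)}$ copies under one field. Suppose it recovers $G$ with probability at least $2/3$ whenever (B1)–(B3) hold with $\Delta=r-1$ and $\lambda=\alpha=\theta$. Then a uniformly random $r$-subset $Z$ of $\lfloor\sqrt p\rfloor$ bits can be found from $n$ samples of the law proportional to $\exp(-\theta\prod_{v\in Z}x_v)$, with probability $2/3-o(1)$ and in time $t(p)+O(np)$.*

Under the usual hardness conjecture for sparse noisy parity, this forces $t(p)=p^{\Omega(r)}$. We do not know whether one field and polynomially many copies permit exact recovery at all temperatures with an exponent independent of $r$.

## Appendix

We use two standard estimates.

*Lieb–Robinson bound [22].* Let a Hamiltonian $H'$ satisfy (B1) with constants $\Delta,w'$, and put $X(t)=e^{itH'}Xe^{-itH'}$. If $X$ acts on $Z$ and $X'$ acts on $Z'$, then

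$$\|[X(t),X']\|\le2|Z|\,\|X\|\,\|X'\|\,e^{C|t|}(2\Delta+2)^{-\operatorname{dist}(Z,Z')}, \tag{3}$$

where $C$ depends only on $\Delta$ and $w'$.

*Cartan's estimate [23].* Let $f$ be holomorphic with $|f|\le2$ in the disc of radius $6\varrho$ about $x$, and let $|f(x)|\ge c$. For every $t\in(0,1)$, we have $|f|\ge(t/C)^C$ in the concentric disc of radius $\varrho$, outside a family of discs whose radii sum to at most $t\varrho$. Here $C$ depends only on $c$.

**Lemma 1**

*Proof:* Fix a real point of the cube, and let $H'$ be the Hamiltonian there, shifted by a scalar so that $\operatorname{Tr}e^{-H'}=1$. A complex change of $h_D$ adds an operator $Q$ acting on $D$. Assume $q=\|Q\|\le1$, and put

$$\Omega=e^{-H'/2},\qquad\Omega_Q=e^{-(H'+Q)/2},\qquad u(t)=e^{it(H'+Q)}e^{-itH'}.$$

Constants in this proof may depend on $\Lambda$.

*Step 1: a factorization.* For real $t$ we have $u'(t)=iu(t)Q(t)$. Hence $\|u(t)-1\|\le e^{q|t|}-1$, and

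$$\|[\sigma_v^a,u(t)]\|\le e^{q|t|}\int_{-|t|}^{|t|}\|[\sigma_v^a,Q(s)]\|\,ds.$$

At most $2\Delta(\Delta+1)^m$ nodes lie at distance $m$ from $D$. Summing (3) therefore gives $\sum_{v,a}\|[\sigma_v^a,u(t)]\|\le Cqe^{C|t|}$.

Let $g(t)=\pi^{-1/2}e^{-t^2}$, and define

$$F_1=\int_{\mathbb R} g(t-i/2)u(t)\,dt,\qquad F_2=\int_{\mathbb R} g(t)u(t)\,dt.$$

Both weights have integral one and Gaussian tails, so

$$\|F_1-1\|+\|F_2-1\|+\sum_{v,a}\|[\sigma_v^a,F_1]\|\le Cq. \tag{4}$$

The function $u$ is entire, of exponential growth, and satisfies $\Omega_Qu(t)=u(t+i/2)\Omega$. Integrating against $g$ and shifting the contour gives $\Omega_QF_2=F_1\Omega$. For small $q$ it follows that $\Omega_Q=F_1\Omega F_2^{-1}$.

*Step 2: a relative bound.* For $A$ as in (1), put $|A|_*^2=\|A\Omega\|_F^2+2|c|^2$. We have

$$A(\Omega_Q-\Omega)=[A,F_1]\,\Omega F_2^{-1}+\big(F_1A\Omega F_2^{-1}-A\Omega\big).$$

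By (4), $\|[A,F_1]\|\le Cq|c|$. Since $\|\Omega\|_F=1$,

$$\|A(\Omega_Q-\Omega)\|_F\le Cq\,|A|_*. \tag{5}$$

The same holds with $Q^\dagger$ in place of $Q$.

*Step 3: inversion.* Define a symmetric matrix $M(Q)$, indexed by the constant coordinate and the coordinates of $Y_S$, through the bilinear form

$$M(Q)[A,A']=\tfrac12\operatorname{Tr}\big(\Omega_Q(AA'+A'A)\Omega_Q\big)+2(c\cdot c')\operatorname{Tr}\Omega_Q^2 .$$

Then $M(0)[A,A]=|A|_*^2$. The first trace is a sum of Hilbert–Schmidt products such as $\langle A\Omega_{Q^\dagger},A'\Omega_Q\rangle$. Thus (5) gives $|\operatorname{Tr}\Omega_Q^2-1|\le Cq$ and

$$\big|(M(Q)-M(0))[A,A']\big|\le Cq\,|A|_*|A'|_* .$$

Taking real and imaginary parts, we can write $M(Q)=M(0)^{1/2}(1+E)M(0)^{1/2}$ with $\|E\|\le Cq$.

Choose $\nu$ so that $\|E\|\le1/2$ and $|\operatorname{Tr}\Omega_Q^2|\le2$. For coordinates $x,y$ of $Y_S$,

$$|M(Q)^{-1}_{xy}|\le2\sqrt{M(0)^{-1}_{xx}M(0)^{-1}_{yy}}\le1,$$

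because the $Y_S$ block of $M(0)^{-1}$ is $\Theta^S$.

For real fields, (1) shows that $M(Q)/\operatorname{Tr}\Omega_Q^2$ is the second moment matrix of $(1,Y_S)$. So $\Theta^S$ is the $Y_S$ block of $(\operatorname{Tr}\Omega_Q^2)M(Q)^{-1}$. This is a single meromorphic function of $h_D$, independent of the base point and of the scalar shift. We have bounded its entries by $2$ near every point of the cube. ■

**Lemma 2**

*Proof:* Let $H_0$ be $H_h$ with $h_D=0$, and take $P$ as in (B2). Its support lies in $D\cup\{i,j\}$. For $v\in D\cup\{i,j\}$, let $a_v$ be the letter of $P$ at $v$, or $3$ if $P$ does not act on $v$. For $s\in\{\pm1\}^D$, let $|s\rangle$ be the product state with $\sigma_v^{a_v}=s_v$. Put $H^s=\langle s|H_0|s\rangle\otimes1_D$.

The coefficient of $\sigma_i^{a_i}\sigma_j^{a_j}$ in $H^s$ is a multilinear polynomial in $s$, and $\theta_P$ is one of its coefficients. We may therefore fix $s$ at which it has modulus at least $\alpha$. Since $D$ contains all other neighbors of $i$ and $j$, we have $H^s=H_{ij}+H_{\rm rest}$. Here $H_{ij}$ acts on $\{i,j\}$ and has norm at most $2w$, while $H_{\rm rest}$ acts outside $D\cup\{i,j\}$.

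Set $h^*_v=-\Lambda s_ve_{a_v}$ for $v\in D$, and let $N=\sum_{v\in D}(1-s_v\sigma_v^{a_v})/2$. The state at this field is the Gibbs state $\rho^*$ of $H_0+2\Lambda N$. Let $\rho'$ be the Gibbs state of $H^s+2\Lambda N$.

The difference $W=H_0-H^s$ has norm at most $2w|D|$, and $\langle s|W|s\rangle=0$. By Cauchy–Schwarz, every state $\omega$ satisfies $|\omega(W)|\le2\|W\|\sqrt{\omega(N)}$.

Replacing the qubits of $D$ by $|s\rangle$ lowers the entropy of a state by at most $|D|\ln2$. The Gibbs variational principle therefore gives

$$2\Lambda\,\omega(N)\le\|W\|+|D|\ln2\qquad\text{for }\omega=\rho^*,\rho'.$$

The sum of the two relative entropies between $\rho^*$ and $\rho'$ equals $\rho'(W)-\rho^*(W)=O(\Lambda^{-1/2})$. By Pinsker's inequality, $\|\rho^*-\rho'\|_1\le C\Lambda^{-1/4}$, with $C$ independent of $\Lambda$.

Under $\rho'$, the pair $(Y_i,Y_j)$ is independent of the other outcomes. Let $\Gamma'$ be its covariance matrix, and let $\phi$ be one of its six coordinates. Under $\rho^*$,

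$$\operatorname{Var}\big(\mathbb E[\phi\mid Y_{V\setminus\{i,j\}}]\big)\le6\,\mathbb E\big|\mathbb E[\phi\mid Y_{V\setminus\{i,j\}}]-\mathbb E_{\rho'}\phi\big|\le C\Lambda^{-1/4}.$$

Hence linear regression on $Y_{S\setminus\{i,j\}}$ leaves a residual covariance within $C\Lambda^{-1/4}$ of $\Gamma'$. Both matrices are at least $2I$, and the inverse of the residual covariance is the $\{i,j\}$ block of $\Theta^S$. Therefore

$$\|\Theta^S_{ij}-(\Gamma'^{-1})_{ij}\|_F\le C\Lambda^{-1/4}.$$

The block $(\Gamma'^{-1})_{ij}$ vanishes only if $\Gamma'_{ij}$ does. In that case $e^{-H_{ij}}$ is a tensor product, so $H_{ij}$ has no two-body term. The two-qubit Hamiltonians of norm at most $2w$ with a two-body coefficient of modulus at least $\alpha$ form a compact set. Thus $\|(\Gamma'^{-1})_{ij}\|_F\ge2c$ for a constant $c>0$. Taking $\Lambda$ large completes the proof. ■

**Theorem 1**

*Proof:* By (2), it suffices to prove the first bound. If $D$ is empty, it follows directly from Lemma 2. Otherwise Lemmas 1 and 2 provide an entry $F$ of $\Theta_{ij}^{S\cup\{i,j\}}$ with $|F(h_D^*)|\ge c/3$. This entry is holomorphic and bounded by $2$ on the $\nu$-neighborhood of the cube.

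For a real unit vector $u$, consider $f(z)=F(h_D^*+zu)$ on the segment of $z\ge0$ that stays in the cube. Put $\varrho=\nu/6$. Apply Cartan's estimate with $t=1/10$ at a point $x$ of the segment where $|f|$ is bounded below. It yields a point of $[x+\varrho/2,x+\varrho]$ where $|f|$ is again bounded below, by a smaller constant.

Starting from $0$ and repeating, we cover the segment by a bounded number of discs of radius $\varrho$ whose centers lie on it and satisfy $|f|\ge c'$. Applying the estimate in each disc shows that $|f|\le\epsilon$ on a subset of the segment of length at most $C\epsilon^\kappa$.

Integration in polar coordinates about $h_D^*$ bounds the volume of $\{|F|\le\epsilon\}$ in the cube by $C\epsilon^\kappa$. The vector $h_D$ lies in the cube and has density at most $(2\tau)^{-3|D|}$, which gives the claim. ■

**Lemma 3**

*Proof:* Write $\rho=\rho_h$ and $L=[H_h,\,\cdot\,]$. The map $L$ is self-adjoint for $\langle X,X'\rangle_\rho=\rho(X^\dagger X')$, and $\|X^\dagger\|_\rho^2=\langle X,e^{-L}X\rangle_\rho$. Consequently the minimizer of $J_{a,s}$ over all operators is $X_{a,s}=(1+e^{s-L})^{-1}\sigma_i^a$, and

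$$J_{a,s}(X)-J_{a,s}(X_{a,s})=\|X-X_{a,s}\|_\rho^2+e^s\|(X-X_{a,s})^\dagger\|_\rho^2. \tag{6}$$

*Faithfulness of marginals.* We claim that every set $A$ satisfies

$$\rho_A\succeq(2e^{2w})^{-|A|}\,I. \tag{7}$$

Let $H_{\rm out}$ collect the terms disjoint from $A$, viewed as an operator on $V\setminus A$. For a unit vector $\psi$ on $A$, Jensen's trace inequality gives

$$\operatorname{Tr}\langle\psi|e^{-H_h}|\psi\rangle\ge\operatorname{Tr}e^{-\langle\psi|H_h|\psi\rangle}\ge e^{-w|A|}\operatorname{Tr}e^{-H_{\rm out}}.$$

Also $\operatorname{Tr}e^{-H_h}\le2^{|A|}e^{w|A|}\operatorname{Tr}e^{-H_{\rm out}}$, which proves (7).

*Recovering the commutator.* For real $x$ and $b\ge2$,

$$\varphi_b(x):=\int_{-b}^b\Big(\frac1{1+e^{s-x}}-\frac12\Big)ds=x+\ln(1+e^{-x-b})-\ln(1+e^{x-b}).$$

Treating $|x|\le b/2$ and $|x|>b/2$ separately gives $|\varphi_b(x)-x|\le2(1+x^2)/b$. Since $\|L^2\sigma_i^a\|\le C$,

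$$\Big\|\int_{-b}^b(X_{a,s}-\tfrac12\sigma_i^a)\,ds-[H_h,\sigma_i^a]\Big\|_\rho\le C/b. \tag{8}$$

*Locality.* The function $x\mapsto(1+x^2)^{-1}(1+e^{s-x})^{-1}$ and its second derivative are integrable, uniformly in $s$. It therefore equals $\int m_s(t)e^{itx}dt$ with $|m_s(t)|\le C/(1+t^2)$, and

$$X_{a,s}=\int m_s(t)\,e^{itL}(\sigma_i^a+L^2\sigma_i^a)\,dt .$$

The operator in parentheses acts within distance $2$ of $i$. Average $X_{a,s}$ over all unitaries outside the ball of radius $\ell$. By (3), the result is within $\epsilon_\ell$ of $X_{a,s}$ in operator norm, where $\epsilon_\ell\to0$ uniformly in $s$, $H$ and $h$.

*Analysis with exact marginals.* The ball has at most $k$ nodes, so it is a candidate in step 1. By (6), the chosen set $A$ satisfies

$$\sum_a\int_{-b}^b\|X^A_{a,s}-X_{a,s}\|_\rho^2\,ds\le6b(1+e^b)\epsilon_\ell^2 .$$

Given $\zeta>0$, choose $b$ and then $\ell$ large. Cauchy–Schwarz and (8) give $\|W_a-[H_h,\sigma_i^a]\|_\rho\le\zeta$.

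The true commutators are feasible in step 3, so $\|Z_a-[H_h,\sigma_i^a]\|_\rho\le3\zeta$. This difference acts on at most $2\Delta+2$ qubits. By (7), each of its Pauli coefficients has modulus at most $3\zeta e^{w(2\Delta+2)}$.

The map $X\mapsto\frac18\sum_a[[X,\sigma_i^a],\sigma_i^a]$ fixes the Pauli strings acting on $i$ and annihilates the others. Step 4 therefore returns all coefficients within $3\zeta e^{w(2\Delta+2)}$, which is below $\eta/2$ for small $\zeta$.

*Estimated marginals.* Each candidate involves a bounded number of qubits, and its marginal is bounded below by (7). Its score, minimizers and objective values are thus uniformly continuous in that marginal. As $\xi\to0$, the choices in steps 1 and 3 are optimal up to an error tending to zero, uniformly in $U$. The bounds above then hold up to such an error. The same applies to evaluating the integrals by finite sums. The last assertion of the lemma follows from (B2). ■

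**Lemma 5**

*Proof:* Condition on the field outside $D$, and write $z=h_D$. Define

$$r_s(z)=\min_{|U|\le s}R_i(U;z),\qquad r_s^-(z)=\min_{|U|\le s,\ j\notin U}R_i(U;z).$$

Choose $\epsilon$ so that the second probability in Theorem 1 is at most $\delta'/2$, and put $\gamma=\epsilon/4$.

*Sets that do not depend on $z$.* Lemma 1 and Cauchy's estimates show that $\Theta_{ii}^{U\cup i}$ is Lipschitz in $z$, uniformly in $U$. Its inverse is at most $3I$, so $R_i(U;z)$ is also uniformly Lipschitz. Hence there is a net of constant size $N$ in $[-\tau,\tau]^{3|D|}$ such that moving to the nearest net point changes every $R_i(U;\cdot)$ by at most $\gamma/2$.

For each $t$, choose a minimizer for $r_t^-$ at each net point, and let $A_t$ be the union of these sets. Then $A_t$ does not depend on $z$, omits $j$, has at most $Nt$ elements, and satisfies

$$R_i(A_t;z)\le r_t^-(z)+\gamma\qquad\text{for all }z. \tag{9}$$

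*A sequence of scales.* Put $m=\lceil36/\epsilon\rceil$, and define

$$s_0=1,\qquad t_l=\lceil1000s_l/\gamma^2\rceil,\qquad s_{l+1}=Nt_l+1 .$$

Take $T=t_{m-1}$ and $\xi'=\gamma^2/(216s_{m-1})$. Let $\mathcal E$ be the event that

$$r^-_{t_l}(z)\le r_{s_l}(z)+\gamma\qquad\text{for all }0\le l<m .$$

This event depends only on the field. If the estimates are accurate and the greedy set omits $j$ after $T$ steps, then Lemma 4 implies $\mathcal E$.

Let $\mathcal B_l$ be the event that $R_i(A_{t_l})-R_i(A_{t_l}\cup j)\le\epsilon$. The set $A_{t_l}$ is fixed, so Theorem 1 gives $\mathbb P(\mathcal B_l)\le\delta'/2$. On $\mathcal E\setminus\mathcal B_l$, inequality (9) gives

$$r_{s_{l+1}}\le R_i(A_{t_l}\cup j)\le r^-_{t_l}+\gamma-\epsilon\le r_{s_l}-\epsilon/2 .$$

The sequence $r_{s_l}$ is nonincreasing and lies in $[0,9]$, so this can occur for at most $18/\epsilon\le m/2$ indices. On $\mathcal E$, at least $m/2$ of the events $\mathcal B_l$ therefore occur. Markov's inequality gives $\mathbb P(\mathcal E)\le\delta'$. ■

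**Theorem 2**

*Proof:* We may assume $\eta<\alpha/2$. Take $b,\ell,\xi$ from Lemma 3, and apply Lemma 5 with $\delta'=\delta/(2\Delta k)$. At most $\Delta k$ ordered edges start in the ball of radius $\ell$ about $i$. With probability at least $1-\delta/2$, none of their exceptional events occurs.

For any field, $O(\log p)$ copies give all Pauli expectations of the required constant weight to the required constant accuracy, with probability at least $1-\delta/2$. Since $\Gamma\succeq2I$, this also controls $\widehat R_i$ on sets of size at most $T$. On these two events $U_i$ contains the ball, and Lemma 3 applies.

Computing $\widehat\Gamma$ takes time $O(p^2\log p)$. Each greedy step takes time $O(p)$. Since $|U_i|\le(T+1)^\ell$ is constant, pruning takes time $O(\log p)$ per node. ■

**Theorem 3**

*Proof:* Again assume $\eta<\alpha/2$, and take $b,\ell,\xi$ from Lemma 3. Set $\epsilon=p^{-c_0}$, where $c_0=1/(4\ell(k+\Delta+1))$.

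By Hoeffding's inequality, $O(p^2\epsilon^{-2}\log p)=O(p^3)$ copies estimate every entry of $\Gamma$ within $\epsilon/(12p)$, and all required marginals within $\xi$, with probability at least $1-1/p$. Then $\|\widehat\Gamma-\Gamma\|\le\epsilon/4$ and $\|\widehat\Theta^V-\Theta^V\|\le\epsilon/8$.

It follows that $S_i$ contains every $j$ with $\|\Theta^V_{ij}\|_F>\epsilon$, and only nodes with $\|\Theta^V_{ij}\|_F\ge\epsilon/4$. Since $\sum_j\|\Theta^V_{ij}\|_F^2\le3/4$, we have $|S_i|\le12/\epsilon^2$. The algorithm stops if a list is longer.

By Theorem 1, $U_i$ contains the ball of radius $\ell$ except with probability $O(\epsilon^\kappa+1/p)$. Lemma 3 proves part 1 with $c=\min(c_0\kappa,1)$.

Computing and inverting $\widehat\Gamma$ takes time $O(p^5)$. Pruning examines $O(|U_i|^{k+\Delta+1})=O(p)$ sets per node, each in time $O(p^3)$. The total is $O(p^5)$.

For part 2, take $K=\lceil4/c\rceil$ fields and keep the most frequent neighborhood of each node. A given node is wrong with probability at most $2^K(Cp^{-c})^{K/2}=O(p^{-2})$. A union bound completes the proof. ■

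**Proposition 1**

*Proof:* Draw $\lfloor p/2r\rfloor$ disjoint random $r$-sets, place the term $\theta\prod_v\sigma_v^3$ on each, and draw $h$. Put $\mu=p^{-1/(6r)}$. Call a qubit *quiet* if its three field components have modulus at most $\mu\tau$. Each term is entirely quiet with probability $p^{-1/2}$. With probability $1-o(1)$, there is such a term and there are at least $\sqrt p$ quiet isolated qubits.

Choose one entirely quiet term and $\lfloor\sqrt p\rfloor-r$ quiet isolated qubits uniformly, and let $U$ be their union. Given $U$, the field and the other terms, the support of the chosen term is a uniform $r$-subset of $U$. We may therefore identify $U$ with the given bits and this support with $Z$.

To simulate a copy, start qubit $v\in U$ in the basis state $x_v$. With probability $2\mu$, replace it by the state whose Bloch vector is $1/(2\mu)$ times that of the one-qubit Gibbs state with field $h_v$. This gives the exact state on $U\setminus Z$, and an error $O(\mu)$ in trace distance on $Z$. The qubits outside $U$ form known independent blocks of bounded size.

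The measurements of $n$ copies can thus be simulated in time $O(np)$, with total variation error $O(n\mu)=o(1)$. When the algorithm recovers $G$, the only clique of size $r$ inside $U$ is $Z$. ■
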